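# Shallow Networks Cannot Always Explain Themselves Briefly: The Price of Self-Explaining with Robust Sufficient Reasons

Claude

*Autonomous unpublished manuscript*

## Abstract

A *robust sufficient reason* is a set of features that, once fixed, preserves a prediction under every small perturbation of the other features. Concise reasons are hard to compute post hoc, so Bassan, Eliav and Gur (2025) train networks to output their own. We prove worst-case limits on this approach for exact $\ell_\infty$ sufficiency. They hold for every training method, even when the network is free to choose its own decision rule.

(i) For every $0<\delta<1/2$ we construct a task on $n$ features, one of them of high precision, on which a small constant-depth classifier has a reason of size **two** at every data point. These reasons are computable in polynomial time. Yet a self-explaining ReLU network of depth $L$ and width $W$ that is correct and faithful on three quarters of the data has mean explanation size $\Omega(n^{1/2-\delta})$, unless $L\log(W+1)=\Omega(n^{2\delta})$. This bound is unconditional.

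(ii) For features with three possible values, a gap of **one** versus $n^{1/2-\delta}$ against all polynomial-size circuits exists, for infinitely many $n$, if and only if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

(iii) When perturbations may cover the whole domain, the cost is smaller. For constant-depth polynomial-size classifiers with reasons of size $r$, where $3\le r\le\sqrt n/3$, the worst-case width needed to self-explain at that size and at constant depth is $n^{\Theta(r)}$.

## 1 Introduction

A common way to explain a prediction is to name a few features whose values suffice to determine it. Finding the smallest such set is intractable for neural networks (Barceló et al., 2020; Wäldchen et al., 2021). Bassan et al. (2025) extended this hardness to continuous domains and proved inapproximability bounds there. They then proposed *sufficient subset training* (SST), in which a network learns to output a feature mask together with its prediction. An explanation then costs one forward pass.

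How concise can such explanations become? Existing hardness results do not answer this question, because they concern a *given* classifier. SST may replace that classifier by any other one of similar accuracy, and it only needs to explain typical inputs. This freedom can be decisive. When omitted features are replaced by a mask token, a jointly trained model can often get by with a single feature (Jethani et al., 2021). A lower bound for self-explanation must therefore hold for a *task*, against all accurate classifiers at once.

One might hope that whenever a small ordinary network has concise, easily computed reasons, a self-explaining network of comparable depth and width can match them. We show that this is false.

**Our contributions.** (i) We give an unconditional trade-off between accuracy, faithfulness, explanation size, depth and width, on a task that has post-hoc reasons of size two (Theorem 1). (ii) With post-hoc reasons of size $r$, we force self-explanations of size $\Omega(n/r)$ unless $(W+1)^L\ge n^{r-2}/4$. This holds at any prescribed radius (Theorem 2). (iii) We identify the exact assumption needed to remove the restriction on depth (Theorem 3). (iv) We give an upper bound for perturbations over the whole domain, which matches Theorem 2 at constant depth up to a constant factor in the exponent (Theorem 4).

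## 2 Forms of Self-Explanation

A *task* is a distribution over labeled points $(\mathbf x,y)\in[0,1]^n\times\{0,1\}$. A *data point* is a point of its support. The task is *balanced* if both labels have probability $1/2$. The *depth* of a ReLU network is its number of hidden layers, and its *width* is the size of the largest one. Weights are arbitrary reals unless stated otherwise. A ReLU classifier predicts $1$ when its output is positive, and $0$ otherwise.

**Definition 1.** A set $S\subseteq[n]$ is an *$\epsilon$-robust sufficient reason* for $\langle f,\mathbf x\rangle$ if
$$f(\mathbf z)=f(\mathbf x)\quad\text{for all }\mathbf z\in[0,1]^n\text{ with }\mathbf z_S=\mathbf x_S\text{ and }\|\mathbf z-\mathbf x\|_\infty\le\epsilon .$$
For $\epsilon=1$ we call the reason *unrestricted*.

This is the robust sufficiency of Bassan et al. (2025), with the ball clipped to the domain. The proofs of Theorems 1–3 also apply without clipping.

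A *self-explaining model* $h$ consists of a classifier $h_1$ and a mask $S_h(\mathbf x)\subseteq[n]$. SST obtains the mask by thresholding sigmoid outputs. Absorbing the threshold into the biases gives
$$S_h(\mathbf x)=\{i: e_i(\mathbf x)\ge0\}$$
for a ReLU network $e:\mathbb R^n\to\mathbb R^n$. We call $h$ an *$(L,W)$-model* if $e$ has depth at most $L$ and width at most $W$. We place **no restriction on $h_1$**, so the shared architecture of SST is a special case.

**Definition 2.** On a given task, let $\mathrm{Size}(h):=\mathbb E\,|S_h(\mathbf x)|$ and
$$\mathrm{Succ}_\epsilon(h):=\Pr\big[h_1(\mathbf x)=y\text{ and }S_h(\mathbf x)\text{ is an }\epsilon\text{-robust sufficient reason for }\langle h_1,\mathbf x\rangle\big].$$

Success is at least accuracy plus faithfulness minus one. On a balanced task, a constant classifier with an empty mask has success $1/2$.

## 3 Problems with Self-Explanation

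**Two features can be out of reach.** Our main result bounds every improvement over the constant classifier.

**Theorem 1.** *Let $0<\epsilon\le1/3$, and let $K\ge2$, $m\ge1$ and $n\ge2mK^2$ be integers. There is a balanced, linearly separable task on $[0,1]^n$ with the following properties.*

*(i) A ReLU classifier of depth $4$ and width at most $2n$ is correct on every data point. At every data point it has a $\frac43\epsilon$-robust sufficient reason of size $2$, computable in polynomial time.*

*(ii) For all $L$ and $W$, every $(L,W)$-model satisfies*
$$\mathrm{Succ}_\epsilon(h)\le\frac12+\frac{\mathrm{Size}(h)}K+\frac{(W+1)^L}{2^{m+1}}.$$

Thus success $3/4$ requires $\mathrm{Size}(h)>K/8$ or $(W+1)^L\ge2^{m-2}$. Taking $K=\lceil n^{1/2-\delta}\rceil$ and $m=\lfloor n/(2K^2)\rfloor$ gives the bound in the abstract. Taking $K$ constant shows that any fixed budget on explanation size can force $L\log(W+1)=\Omega(n)$. The theorem covers the radius $\epsilon=0.12$ used in the SST experiments, and it holds the self-explaining model to a smaller radius than the ordinary classifier.

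Both alternatives are nearly tight for this task. Success $1$ is attainable with size $K$ at depth one, and with size $2$ at depth $O(m)$ and width $O(n)$.

*Proof sketch.* The full proof is in Appendices A and B. One feature stores an integer $s$, which selects key number $s\bmod K$ among $K$ key features. A shallow network cannot compute this remainder, but it can *verify* the remainder when given the digits of the quotient. Positive examples carry these digits and negative examples do not. The classifier predicts $1$ only when it verifies an active key. Fixing $s$ and the selected key is then sufficient for both classes, although the classifier cannot identify that key on a negative example.

The difficulty is to prevent a different classifier from explaining itself through the features that store the digits. We need an encoding that survives a perturbation of *all* its features, while its presence cannot be certified by a *few* of them. Lemma 4 provides one with $K^2+K-1$ features per bit.

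**Nearly linear gaps.** Allowing somewhat longer post-hoc reasons makes the gap larger.

**Theorem 2.** *Let $0<\epsilon\le1$, let $3\le r\le n$, and put $K=\lfloor (n-1)/(r-1)\rfloor$. There is a balanced task on $[0,1]^n$ with the following properties.*

*(i) A ReLU classifier of depth $2$ and width $O(n^2)$ is correct on every data point. At every data point it has an unrestricted sufficient reason of size at most $r$, computable in polynomial time.*

*(ii) For all $L$ and $W$, every $(L,W)$-model satisfies*
$$\mathrm{Succ}_\epsilon(h)\le\frac12+\frac{\mathrm{Size}(h)}K+\frac{(W+1)^L}{2n^{r-2}}.$$

The proof is in Appendix C. For any fixed depth and polynomial width, a suitable constant $r$ forces explanations of size $\Omega(n)$ at success $3/4$. For $r=\lceil n^\delta\rceil$, the ratio between self-explanation size and post-hoc size is $\Omega(n^{1-2\delta})$ unless $L\log(W+1)=\Omega(n^\delta\log n)$. No such ratio can exceed $n$.

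**Arbitrary architectures.** The preceding tasks use a feature of high precision, and their bounds weaken with depth. Both restrictions can be removed under a standard assumption, which is also necessary.

**Theorem 3.** *Fix a rational $0<\epsilon\le1/3$ and a real $0<\delta<1/2$.*

*(i) Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For infinitely many $n$ there is a balanced task on $\{0,\epsilon,3\epsilon\}^n$ and a ReLU classifier of depth $4$, width $O(n)$ and $O(\log n)$-bit weights that is correct and has an $\epsilon$-robust sufficient reason of size $1$ at every data point. On these tasks, every family of models with $\mathrm{Size}(h)\le n^{1/2-\delta}$ whose masks are computed by polynomial-size Boolean circuits has $\mathrm{Succ}_\epsilon(h)\le\frac12+o(1)$.*

*(ii) Suppose $\mathrm{NP}\subseteq\mathrm{P/poly}$. For every ReLU classifier with rational weights, a circuit of size polynomial in its description outputs a minimum-size $\epsilon$-robust sufficient reason at every point of $\{0,\epsilon,3\epsilon\}^n$.*

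*Proof sketch.* We replace the integer $s$ by several uniquely satisfiable formulas, and the digits by their satisfying assignments. The first bits of the assignments select the key. Appendix D gives the details.

## 4 Self-Explaining Networks with Unrestricted Sufficient Reasons

Theorem 1 gives an exponential cost for reasons of size two, whereas the cost in Theorem 2 is polynomial for fixed $r$. This difference is unavoidable.

**Theorem 4.** *Let $f$ be a ReLU classifier of depth $L$ and width $W$, and let $1\le r\le n$. Suppose that, on some task, $f$ has an unrestricted sufficient reason of size at most $r$ almost surely. For every $\eta>0$ there is a ReLU network of depth $4$ and width $(n(W+1)^L)^{O(r)}$, computing both $h_1$ and $S_h$, with the following property. With probability at least $1-\eta$, we have $h_1(\mathbf x)=f(\mathbf x)$, and $S_h(\mathbf x)$ is an unrestricted sufficient reason of size $r$ for $\langle h_1,\mathbf x\rangle$.*

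The width depends on neither $\eta$ nor the precision of the features. For constant-depth polynomial-size classifiers it is $n^{O(r)}$. When $3\le r\le\sqrt n/3$, Theorem 2 with $\epsilon=1$ has $K/8\ge r$, so width $n^{\Omega(r)}$ is also necessary at constant depth. Hence self-explanation on small balls can be exponentially more costly than the worst case for the whole domain.

*Proof sketch.* We test a candidate reason only against completions with at most $r$ further nonzero features. Candidates that pass for opposite classes can never hold at the same input. We can therefore define a new classifier for which all passing candidates are sufficient. Each test involves only $2r$ coordinates and is expressible by few linear inequalities. Appendix E gives the full proof. The argument needs a reference point available to every input, which small balls do not provide.

## 5 Related Work

**Complexity of post-hoc explanations.** Barceló et al. (2020), Wäldchen et al. (2021) and Bassan et al. (2025, 2026) study sufficient reasons for a given model. Blanc et al. (2022) prove that minimum certificates of circuits are $\Sigma_2^P$-hard to approximate within $n^{1-\delta}$. Barceló et al. and Blanc et al. make witness variables expensive to fix, by replication and by dispersers respectively. Our encoding serves the same purpose. It must also keep the counterexamples tied to typical data, since a new classifier could otherwise discard them. To our knowledge, no previous size lower bound separates self-explaining models from post-hoc explanation on the same task.

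**Jointly trained explainers.** Jethani et al. (2021) and Hsia et al. (2023) show that masking-based scores can be optimized by encoding the prediction in the mask. Our bounds cover such strategies, since $h_1$ is arbitrary.

**Robust classification.** Robustness is the case $S=\emptyset$. Li et al. (2022) prove exponential size bounds for it on linearly separable data, and Degwekar et al. (2019) give computational obstacles. In those results, no small classifier has the required robustness. In ours, a small classifier has the required reasons, and the cost comes entirely from having to output them.

**Borrowed techniques.** We use the classical fact that certificates for opposite values must conflict, and a variant of the address function (see Buhrman and de Wolf, 2002). Counting affine pieces along a line follows Telgarsky (2016). Theorem 3 uses isolation (Valiant and Vazirani, 1986), the minimax construction of hard distributions (see Impagliazzo, 1995) and the hybrid argument (Yao, 1982).

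## 6 Limitations

Our tasks are constructed, and we make no claim that natural data behaves like them. The results concern exact robust sufficiency. They do not cover baseline or probabilistic sufficiency, or faithfulness measured by one particular attack. Theorems 1 and 2 use a feature with $\log_2(K2^m)$ and $\log_2(Kn^{r-2})$ bits respectively, and weights of comparable precision. Theorem 4 is an existence result and does not bound the weights. We leave open whether the exponent $1/2$ in Theorem 1 can be increased for reasons of constant size.

## 7 Conclusion

Moving the explanation into the forward pass can cost exponential width at fixed depth, even when two-feature post-hoc explanations are easy to compute. No choice of loss or optimizer removes this cost. A general guarantee for SST with robust sufficiency must therefore assume more than the existence of a small accurate network with concise reasons.

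# Appendix

Appendix A develops the tools shared by the lower bounds. Appendices B–E prove Theorems 1–4 in order. Features that a construction does not use are always zero.

## A Background for the Lower Bounds

Each of our tasks is generated by a random pair $(\mathbf x^0,\mathbf x^1)$. We draw the pair, draw an independent uniform label $y$, and output $(\mathbf x^y,y)$. Such a task is balanced. We designate $K$ features $\kappa_0,\dots,\kappa_{K-1}$ as *keys* and write $\mathcal K$ for the set of keys.

**Definition 3.** The pair is *$K$-hiding* if there are a random index $J$ and random sets $T^0,T^1$ of non-key features such that:

1. All keys of $\mathbf x^0$ are $0$. In $\mathbf x^1$, key $\kappa_J$ equals $\epsilon$ and the other keys are $0$.
2. Every non-key feature on which the points differ lies in $T^0\cup T^1$.
3. No feature differs by more than $2\epsilon$, and every feature that differs by more than $\epsilon$ lies in $T^0\cap T^1$.
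4. $\Pr[i\in T^y\mid\mathbf x^y]\le1/K$ for every feature $i$ and each $y\in\{0,1\}$.

By the first condition, the sum of the keys separates the classes. The following quantity measures how much better than chance a mask guesses the key on negative examples:
$$\mathrm{Adv}(h):=\Pr[\kappa_J\in S_h(\mathbf x^0)]-\frac{\mathbb E\,|S_h(\mathbf x^0)\cap\mathcal K|}{K}.$$

**Lemma 1.** *On a task generated by a $K$-hiding pair, every self-explaining model satisfies*
$$\mathrm{Succ}_\epsilon(h)\le\frac12+\frac{\mathrm{Size}(h)}K+\frac{\mathrm{Adv}(h)}2.$$

*Proof.* Write $S^y=S_h(\mathbf x^y)$, and suppose that
$$S^0\cap T^0=\emptyset,\qquad S^1\cap T^1=\emptyset,\qquad\kappa_J\notin S^0.\tag{1}$$
By conditions 1 and 2, the two points agree on $S^0\cap S^1$. By condition 3, they differ by at most $\epsilon$ on $S^0\cup S^1$. Let $\mathbf z$ equal $\mathbf x^0$ on $S^0$, equal $\mathbf x^1$ on $S^1$, and equal their midpoint elsewhere. For both values of $y$, the point $\mathbf z$ agrees with $\mathbf x^y$ on $S^y$ and is within distance $\epsilon$ of it. Success on both points would force both $h_1(\mathbf z)=0$ and $h_1(\mathbf z)=1$.

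Hence (1) fails whenever $h$ succeeds on both points, an event of probability at least $2\,\mathrm{Succ}_\epsilon(h)-1$. Since $S^y$ is determined by $\mathbf x^y$, condition 4 and a union bound give
$$2\,\mathrm{Succ}_\epsilon(h)-1\le\frac{\mathbb E|S^0\setminus\mathcal K|}K+\frac{\mathbb E|S^1|}K+\Pr[\kappa_J\in S^0]=\frac{2\,\mathrm{Size}(h)}K+\mathrm{Adv}(h).\qquad\square$$

**The address.** Fix a base $q\ge2$ and a length $m$, and put $N=Kq^m$. Draw $s$ uniformly from $\{0,\dots,N-1\}$ and write
$$s=J+K\sum_{i=0}^{m-1}v_iq^i,\qquad 0\le J<K,\quad 0\le v_i<q.\tag{2}$$
Feature $1$ of both points, the *address*, is set to $s/N$.

**Lemma 2.** *If the remaining features of $\mathbf x^0$ are jointly independent of $s$, then every $(L,W)$-model has $\mathrm{Adv}(h)\le(W+1)^L/q^m$.*

*Proof.* Condition on the remaining features, so that the mask network is a function of the address alone. Consider an interval on which all earlier layers are affine. Each neuron of the next layer adds at most one breakpoint to it. Thus the line splits into at most $P=(W+1)^L$ intervals on which every output is affine.

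For each $j$, the integers $s$ with $\kappa_j\in S_h(\mathbf x^0)$ therefore form at most $P$ disjoint intervals. An interval of $a$ integers contains at most $a/K+1$ integers congruent to $j$ modulo $K$. Summing over intervals and keys,
$$\#\{s:\kappa_{s\bmod K}\in S_h(\mathbf x^0)\}\le\frac1K\sum_s|S_h(\mathbf x^0)\cap\mathcal K|+KP.$$
Divide by $N$ and average over the remaining features. $\square$

**The checker.** Let $\Delta(u)$ be the distance from $u$ to $\{0,\dots,q-1\}$. This function has $2q-1$ breakpoints, so one layer of $2q$ ReLUs computes it. For $\mathbf d\in\mathbb R^m$ and $0\le j<K$, define
$$E_j(\mathbf z,\mathbf d):=\Big|Nz_1-j-K\sum_iq^id_i\Big|+K\sum_iq^i\Delta(d_i)+\Big|\frac{z_{\kappa_j}}\epsilon-1\Big|.$$
Given a finite list $\mathcal C(\mathbf z)$ of candidate vectors, define a classifier by
$$f(\mathbf z)=1\iff\sum_{\mathbf d\in\mathcal C(\mathbf z)}\ \sum_{j=0}^{K-1}\mathrm{ReLU}\big(1-E_j(\mathbf z,\mathbf d)\big)>\frac12.\tag{3}$$
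Once the candidates are available, this takes two hidden layers.

**Lemma 3.** *Let $z_1=s/N$, with $J$ and $\mathbf v$ as in (2). (a) If $z_{\kappa_J}=0$, then $f(\mathbf z)=0$. (b) If $z_{\kappa_J}=\epsilon$ and $\mathbf v\in\mathcal C(\mathbf z)$, then $f(\mathbf z)=1$.*

*Proof.* For (a), take any $\mathbf d$. The last term gives $E_J\ge1$. For $j\ne J$, round each $d_i$ to a nearest digit $\hat d_i$. By the triangle inequality, the first two terms of $E_j$ sum to at least $|s-j-K\sum_iq^i\hat d_i|$. This is a nonzero integer, because $s\not\equiv j\pmod K$. So every summand in (3) vanishes. For (b), we have $E_J(\mathbf z,\mathbf v)=0$, so the sum is at least $1$. $\square$

## B Proof of Theorem 1

**Encoding one bit.** A *block* consists of $K^2+K-1$ features. Choose uniformly a triple $(H,M,p)$, where $H$ and $M$ are disjoint subsets of the block, $|H|=K-1$, $|M|=K$ and $p\in M$. Define three assignments:

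| | $H$ | $p$ | $M\setminus\{p\}$ | other features |
|---|---|---|---|---|
| blank block $\mathbf w$ | $3\epsilon$ | $\epsilon$ | $\epsilon$ | $0$ |
| encoding $\mathbf w^{(0)}$ of $0$ | $3\epsilon$ | $0$ | $0$ | $0$ |
| encoding $\mathbf w^{(1)}$ of $1$ | $3\epsilon$ | $3\epsilon$ | $\epsilon$ | $0$ |

Let $\mathrm{clip}(u)=\mathrm{ReLU}(u)-\mathrm{ReLU}(u-1)$, and define
$$\rho(u):=\mathrm{clip}(3u/\epsilon-4),\qquad\beta(\mathbf z):=\mathrm{clip}\Big(\sum_{i\in\text{block}}\rho(z_i)-(K-1)\Big).$$

**Lemma 4.** *(a) If $\|\mathbf z-\mathbf w^{(b)}\|_\infty\le\frac43\epsilon$, then $\beta(\mathbf z)=b$. (b) For every feature $i$, each of*
$$\Pr[p=i\mid\mathbf w],\qquad\Pr[p=i\mid\mathbf w^{(1)}],\qquad\Pr[i\in M\mid\mathbf w^{(0)}]$$
*is at most $1/K$.*

*Proof.* (a) We have $\rho(u)=0$ for $u\le\frac43\epsilon$ and $\rho(u)=1$ for $u\ge\frac53\epsilon$. If $b=0$, only the $K-1$ features of $H$ can contribute to the sum, so $\beta=0$. If $b=1$, each of the $K$ features of $H\cup\{p\}$ contributes $1$, so $\beta=1$.

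(b) The vector $\mathbf w$ reveals exactly $H$ and $M$, and leaves $p$ uniform in $M$. The vector $\mathbf w^{(1)}$ reveals exactly $H\cup\{p\}$ and $M\setminus\{p\}$. Each of the $K$ choices of $p$ in the first set corresponds to one triple, so these choices are equally likely. The vector $\mathbf w^{(0)}$ reveals only $H$, and leaves $M$ a uniform $K$-subset of the other $K^2$ features. $\square$

**The task.** Use the address (2) with $q=2$, together with $K$ keys and $m$ blocks. This takes $1+K+m(K^2+K-1)\le2mK^2$ features. Draw the triples of the blocks independently of each other and of $s$. In $\mathbf x^0$ every block is blank. In $\mathbf x^1$, block $i$ encodes $v_i$ using the same triple. Set the keys as in Definition 3.

**Lower bound.** Let $T^0$ contain the feature $p$ of each block with $v_i=1$. Let $T^1$ contain $T^0$ and the set $M$ of each block with $v_i=0$. Conditions 2 and 3 of Definition 3 can be read from the table. Lemma 4(b) gives condition 4 conditionally on $s$, and averaging removes this conditioning. So the pair is $K$-hiding. The blank blocks are independent of $s$, and Lemmas 1 and 2 yield (ii).

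**The classifier.** Use (3) with a single candidate, obtained by applying $\beta$ to each block. Two hidden layers compute this candidate and carry the address and keys forward, with at most $2n$ neurons each. The next two layers need $4K+4m\le2n$ and $K$ neurons.

Take $S=\{1,\kappa_J\}$. At $\mathbf x^0$, Lemma 3(a) shows that fixing $S$ forces the prediction $0$. At $\mathbf x^1$, every perturbation of radius $\frac43\epsilon$ has candidate $\mathbf v$ by Lemma 4(a). By Lemma 3(b), fixing $S$ forces the prediction $1$. Finally, $J=Nx_1\bmod K$ is computable in polynomial time. This proves (i). $\square$

**Tightness.** The rule "some key exceeds $\epsilon/2$" has depth one, and with the constant mask $\mathcal K$ it has success $1$. Alternatively, start from $s$ and apply
$$s\leftarrow s-K2^i\,\mathrm{clip}(s-K2^i+1)\qquad\text{for }i=m-1,\dots,0.$$
On data points this computes $J$ in $m$ layers. Selecting the address and each key $\kappa_j$ with $\frac12-|J-j|\ge0$ then equips $f$ with its reasons of size two.

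## C Proof of Theorem 2

**The task.** Use the address (2) with $q=n$ and $m=r-2$. Add $K$ keys and $K$ disjoint groups of $m$ features each, for a total of $1+K(r-1)\le n$ features. In $\mathbf x^0$, all features except the address are zero. To obtain $\mathbf x^1$, set $\kappa_J$ to $\epsilon$, choose a group $G$ uniformly and independently of $s$, and write $(\epsilon/n)\mathbf v$ into $G$.

**Lower bound.** No feature changes by more than $\epsilon$, and $G$ is independent of $\mathbf x^0$. The pair is therefore $K$-hiding with $T^0=G$ and $T^1=\emptyset$. Lemmas 1 and 2 yield (ii).

**The classifier.** Use (3) with the $K$ candidates $(n/\epsilon)\mathbf z_{G'}$, one for each group $G'$. These are linear in $\mathbf z$, so the depth is two. The first layer has at most $2K^2+2nKm+2K=O(n^2)$ neurons, and the second has $K^2$.

By Lemma 3, fixing $\{1,\kappa_J\}$ at $\mathbf x^0$ forces the prediction $0$ on the whole domain. Likewise, fixing $\{1,\kappa_J\}$ and any group that holds $(\epsilon/n)\mathbf v$ at $\mathbf x^1$ forces the prediction $1$. Both sets have size at most $r$ and can be found from (2) in polynomial time. $\square$

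## D Proof of Theorem 3

We begin with (i). Let $U_\lambda$ be the set of 3-CNF formulas on $\lambda$ variables that have exactly one satisfying assignment. Represent a formula by $(2\lambda)^3$ bits, one for each possible clause. Let $b(\varphi)$ be the first bit of the satisfying assignment of $\varphi$. Let $\sigma(\lambda)$ be the least size of a circuit computing $b$ on $U_\lambda$.

**A hard distribution.** Suppose that $\sigma$ is polynomially bounded. By renaming variables, polynomial-size circuits can then find the entire assignment of any formula in $U_\lambda$, and they can check it. The Valiant–Vazirani reduction maps unsatisfiable formulas to unsatisfiable ones, and satisfiable formulas to uniquely satisfiable ones with inverse-polynomial probability. Conversion to 3-CNF can preserve the number of solutions. Repeating the reduction and fixing the randomness (Adleman, 1978) gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. Hence, under our assumption, $\sigma(\lambda)=\lambda^{\omega(1)}$ along an infinite sequence of $\lambda$. We restrict attention to that sequence.

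Put $c=\lceil1/\delta\rceil$, let $K=2^\ell$ be the least power of two with $K\ge\lambda^c$, and set
$$n=\ell(2\lambda)^3+\ell\lambda(K^2+K-1)+K=O(K^{2+2/c}).$$
Then $n$ is polynomial in $\lambda$, and $n^{1/2-\delta}=o(K)$.

For large $\lambda$, there is a distribution $\mu$ on $U_\lambda$ on which no circuit of size $\sigma(\lambda)/n^4$ predicts $b$ with probability at least $\frac12+\frac1n$. Otherwise, the minimax theorem gives a distribution over such circuits that is correct with at least this probability on each formula. Since $|U_\lambda|\le2^n$, Hoeffding's inequality shows that some majority of $O(n^3)$ of these circuits is correct on all of $U_\lambda$. Its size is less than $\sigma(\lambda)$, a contradiction.

**The task.** Draw $\varphi_1,\dots,\varphi_\ell$ independently from $\mu$. Write their representations, multiplied by $3\epsilon$, into both points. Index the keys by $\{0,1\}^\ell$, let $J=(b(\varphi_1),\dots,b(\varphi_\ell))$, and set the keys as in Definition 3. Add $\ell\lambda$ independent blocks, which are blank in $\mathbf x^0$ and encode the $\ell$ satisfying assignments in $\mathbf x^1$. Conditioning on the formulas, the argument of Appendix B shows that the pair is $K$-hiding.

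**The classifier.** Apply $\rho$ to the formula features to obtain $u_{a,C}$ for each formula $a$ and possible clause $C$. Apply $\beta$ to the blocks to obtain $\mathbf d_1,\dots,\mathbf d_\ell\in[0,1]^\lambda$. The value $l(\mathbf d_a)$ of a literal on variable $i$ is $d_{a,i}$ or $1-d_{a,i}$, according to its sign. With $\Delta$ the distance to $\{0,1\}$, define
$$E_j=\sum_{a,C}\mathrm{ReLU}\Big(u_{a,C}-\sum_{l\in C}l(\mathbf d_a)\Big)+\sum_a|d_{a,1}-j_a|+3\sum_{a,i}\Delta(d_{a,i})+\Big|\frac{z_{\kappa_j}}\epsilon-1\Big|.$$
Predict $1$ when $\sum_j\mathrm{ReLU}(1-E_j)>\frac12$. This network has depth $4$, width $O(n)$ and $O(\log n)$-bit weights.

We claim that $\{\kappa_J\}$ is sufficient at both points. Perturbations of radius $\epsilon$ leave every $u_{a,C}$ unchanged. Near $\mathbf x^1$, Lemma 4(a) gives $E_J=0$, so the prediction is $1$. Near $\mathbf x^0$, the last term gives $E_J\ge1$. For $j\ne J$, choose $a$ with $j_a\ne b(\varphi_a)$, and round $\mathbf d_a$ to a nearest Boolean vector.

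- If the rounded vector violates a clause $C$ of $\varphi_a$, each literal of $C$ has value $\Delta(d_{a,i})$ for its variable $i$. The first and third sums then total at least $1$.
- Otherwise the rounded vector is the unique satisfying assignment. Then $|d_{a,1}-j_a|+\Delta(d_{a,1})\ge1$.

So every $E_j$ is at least $1$, and the prediction is $0$.

**Lower bound.** Let $D(\varphi_1,\dots,\varphi_\ell,j)$ test whether $\kappa_j\in S_h(\mathbf x^0)$. Building $\mathbf x^0$ requires only the formulas and independent blank blocks. For fixed blank blocks, $D$ is therefore a polynomial-size circuit. The quantity $\mathrm{Adv}(h)$ is the acceptance probability of $D$ for $j=J$ minus its acceptance probability for uniform $j$.

Replace the bits of $J$ by uniform bits one at a time. Some step lowers the acceptance probability by at least $\mathrm{Adv}(h)/\ell$. By averaging, we can fix all other randomness to obtain a polynomial-size circuit $D'$ with
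$$\Pr[D'(\varphi,b(\varphi))=1]-\Pr[D'(\varphi,t)=1]\ge\mathrm{Adv}(h)/\ell,$$
where $\varphi\sim\mu$ and $t$ is a uniform bit. Guessing $t$ when $D'(\varphi,t)$ accepts, and $1-t$ otherwise, predicts $b(\varphi)$ with probability at least $\frac12+\mathrm{Adv}(h)/\ell$. The same holds for some fixed $t$.

Since $\sigma(\lambda)/n^4$ is superpolynomial, the choice of $\mu$ gives $\mathrm{Adv}(h)\le\ell/n$ for large $n$. Lemma 1 now yields
$$\mathrm{Succ}_\epsilon(h)\le\frac12+\frac{n^{1/2-\delta}}K+\frac\ell{2n}=\frac12+o(1).$$

**The converse.** Checking sufficiency is in coNP: a violation is certified by an activation pattern whose linear system is feasible (Sälzer and Lange, 2021; Bassan et al., 2025). Each bit of the lexicographically first minimum-size reason is thus decidable in the polynomial hierarchy. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the whole hierarchy has polynomial-size circuits. This proves (ii). $\square$

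## E Proof of Theorem 4

**Testing against sparse completions.** For $|T|=r$ and $c\in\{0,1\}$, let $Z_{T,c}$ be the set of $\mathbf z\in[0,1]^n$ with the following property: $f(\mathbf z')=c$ for every $\mathbf z'\in[0,1]^n$ that agrees with $\mathbf z$ on $T$ and has at most $r$ nonzero features outside $T$. Membership depends only on $\mathbf z_T$. We use two facts.

(a) Almost every $\mathbf x$ lies in some $Z_{T,f(\mathbf x)}$. To see this, enlarge a sufficient reason to size $r$.

(b) The sets $Z_{T,0}$ and $Z_{T',1}$ are disjoint for all $T,T'$. Given a common point, zeroing its features outside $T\cup T'$ would produce an input with both predictions.

**Lemma 5.** *Within $[0,1]^n$, each $Z_{T,c}$ is defined by a conjunction of disjunctions of strict or weak linear inequalities in $\mathbf z_T$, with $(n(W+1)^L)^{O(r)}$ inequalities in total.*

*Proof.* Fix a set $U$ disjoint from $T$ with $|U|\le r$, and set all features outside $T\cup U$ to zero. There are at most $(n+1)^r$ choices of $U$. In dimension at most $2r$, any $W$ hyperplanes create at most $(W+1)^{2r}$ cells. Layer by layer, the slice is therefore covered by at most $(W+1)^{2rL}$ closed polyhedra on which the network is affine. Each is defined by at most $LW$ inequalities.

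To each polyhedron add the constraints $\mathbf z_U\in[0,1]^U$ and the inequality expressing $f\ne c$. The resulting system has at most $B=LW+2r+1$ inequalities. A point belongs to $Z_{T,c}$ exactly when none of these systems, over all $U$, is solvable for $\mathbf z_U$.

Write one system as $A\mathbf z_U\le\mathbf b(\mathbf z_T)$, where $\mathbf b$ is affine and some rows may be strict. Motzkin's transposition theorem (see Schrijver, 1986, Chapter 7) states that it is solvable if and only if $\boldsymbol\alpha^\top\mathbf b(\mathbf z_T)\ge0$ for every $\boldsymbol\alpha\ge0$ with $\boldsymbol\alpha^\top A=0$, with strict inequality whenever $\boldsymbol\alpha$ is positive on a strict row. It suffices to check the extreme rays of this cone. Each ray has support of size at most $r+1$ and is determined by its support. So unsolvability is a disjunction of at most $(B+1)^{r+1}$ linear inequalities in $\mathbf z_T$. Multiplying the three counts proves the lemma. $\square$

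**Detecting membership.** Replace each strict inequality $\psi>0$ in these formulas by $\psi\ge\gamma$. This defines compact sets $Z'_{T,c}\subseteq Z_{T,c}$, which increase to $Z_{T,c}$ as $\gamma\downarrow0$. By (a), we can fix $\gamma>0$ so that their union has probability at least $1-\eta/2$.

Write every resulting inequality in the form $\psi\ge0$. For $R>0$, three hidden layers compute
$$a_{T,c}(\mathbf z):=\mathrm{ReLU}\Big(1-\sum_{C}\mathrm{ReLU}\Big(1-\sum_{\psi\in C}\mathrm{ReLU}\big(1+R\,\psi(\mathbf z)\big)\Big)\Big),$$
where $C$ ranges over the disjunctions defining $Z'_{T,c}$. This function equals $1$ on $Z'_{T,c}$. Within the cube, it vanishes outside the compact set $Z^R_{T,c}$ obtained by relaxing every inequality to $\psi\ge-1/R$.

As $R\to\infty$, the sets $Z^R_{T,c}$ decrease to $Z'_{T,c}$. By (b) and compactness, relaxed sets of opposite classes are disjoint for all large $R$. Also for large $R$, the union of the differences $Z^R_{T,c}\setminus Z'_{T,c}$ has probability at most $\eta/2$. Fix such an $R$.

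**The network.** Let $h_1(\mathbf z)=1$ exactly when $\sum_Ta_{T,1}(\mathbf z)>\sum_Ta_{T,0}(\mathbf z)$. By disjointness, $h_1=c$ on all of $Z'_{T,c}$. Order the pairs $(T,c)$ arbitrarily. A fourth hidden layer copies the values $a_{T,c}$ and computes
$$\pi_{T,c}:=\mathrm{ReLU}\Big(a_{T,c}-\sum_{(T',c')<(T,c)}a_{T',c'}\Big).$$
The mask outputs are $e_i:=\sum_{(T,c):\,i\in T}\pi_{T,c}-\frac12$.

With probability at least $1-\eta$, every $a_{T,c}(\mathbf x)$ is the exact indicator of $\mathbf x\in Z'_{T,c}$, and at least one of them equals $1$. Then $S_h(\mathbf x)=T$ for the first pair $(T,c)$ with $\mathbf x\in Z'_{T,c}$. By (a) and (b), $c=f(\mathbf x)$ almost surely. Every point of the cube that agrees with $\mathbf x$ on $T$ also lies in $Z'_{T,c}$, so $h_1$ assigns it the class $c$. Thus $T$ is an unrestricted sufficient reason for $\langle h_1,\mathbf x\rangle$.

There are at most $2n^r$ pairs $(T,c)$, so Lemma 5 gives the stated width. $\square$
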